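# Relative Approximation in Bilinear Games: The Threshold Is Rank Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bilinear game two players choose points $x$ and $y$ of compact polytopes and receive $x^TAy$ and $x^TBy$. The rank of the game is $\mathrm{rank}(A+B)$. A profile is a *relative* $\epsilon$-approximate Nash equilibrium if the total regret is at most $\epsilon$ times the absolute value of the sum of the best response payoffs. The known approximation schemes for this notion require $A+B$ to be a sum of constantly many nonnegative rank-one matrices. We ask what can be done when only the rank is bounded, and prove the following.

- All bilinear games of rank at most three admit an FPTAS, although exact equilibria are PPAD-hard at this rank.
- At rank four the problem is PPAD-hard for every fixed $\epsilon<1$, even for bimatrix games.
- If the total payoff is never negative, there is an FPTAS at every fixed rank.
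- If the total payoff is never positive, bimatrix games admit an FPTAS at every fixed rank, while bilinear games of rank four are PPAD-hard for $\epsilon=1/3$.

## 1 Introduction

Finding a Nash equilibrium (NE) of a bimatrix game is PPAD-complete [5], whereas zero-sum games are solved by linear programming. Kannan and Theobald [11] interpolated between the two by the *rank* of a game $(A,B)$, which is the rank of $A+B$. Exact equilibria can be found in polynomial time at rank one [1]. They are PPAD-hard at rank three [13], and hardness at rank two was announced by Chen and Paparas (see [1]). Additive approximation has a fully polynomial time approximation scheme (FPTAS) at every fixed rank [11], and Alon et al. [2] gave a PTAS up to logarithmic rank.

Garg, Jiang and Mehta [8] carried this hierarchy over to *bilinear games*, whose strategy sets are arbitrary compact polytopes. These games describe two-player Bayesian games and perfect-recall extensive-form games succinctly. Their paper extends the rank-one algorithm and the additive FPTAS, and closes by asking which other approximation algorithms extend.

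An additive guarantee is measured against the largest total payoff in the game, so it says little when the equilibrium payoffs are much smaller. Both [11] and [8] therefore also study *relative* approximation, in which the total regret is compared with what the players could obtain against each other's actual strategies. Their schemes need a decomposition $A+B=\sum_{i\le k}\alpha(i)\beta(i)^T$ into nonnegative vectors (positive ones in [8]), with $k$ fixed. This is much stronger than bounded rank, even when $A+B\ge0$. The $n\times n$ matrix with entries $(i-j)^2$ has rank at most three, but its rows have distinct supports, so every nonnegative decomposition has at least $\log_2n$ terms.

Without a bound on the rank, related notions are known to be hard. Daskalakis [6] proved PPAD-hardness of constant relative approximation for a per-player, well-supported notion with payoffs of both signs, and Rubinstein [14] did so for positive payoffs. To our knowledge, the following question has not been studied: *for which ranks is relative approximation tractable when no decomposition is assumed?*

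**Our Contribution.** Section 2 fixes the definitions. In Section 3 we give an FPTAS for all bilinear games of rank at most three. The equilibria of such a game are fixed points in $\mathbb R^3$. The main step shows that any plane through the origin can be searched with polynomially many linear programs (LPs). We then rotate the plane, doing binary search on its angle.

Section 4 treats games whose total payoff $w=x^T(A+B)y$ has one sign. If $w\ge0$, a relative $\epsilon$-approximate NE of a rank-$k$ game is found with $O(k/\epsilon)^k\,\mathrm{poly}(\mathcal L)$ LPs, where $\mathcal L$ is the input length. This contains the relative schemes of [8, 11], and the exponent of $\mathcal L$ no longer depends on $k$. If $w\le0$, we obtain an FPTAS at every fixed rank for bimatrix games.

Section 5 shows that all remaining cases are PPAD-hard at rank four. In particular, the last scheme does not extend to bilinear games unless PPAD has polynomial time algorithms. The table lists the results for fixed rank $k$.

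| Assumption | Bimatrix games | Bilinear games |
|---|---|---|
| Positive decomposition | FPTAS for all $k$ [11] | FPTAS for all $k$ [8] |
| $w\ge0$ | FPTAS for all $k$ (Thm. 2) | FPTAS for all $k$ (Thm. 2) |
| $w\le0$ | FPTAS for all $k$ (Thm. 3) | FPTAS for $k\le3$, hard for $k\ge4$ (Thms. 1, 4) |
| None | FPTAS for $k\le3$, hard for $k\ge4$ (Thms. 1, 5) | FPTAS for $k\le3$, hard for $k\ge4$ (Thms. 1, 5) |

## 2 Bilinear Games and Relative Approximation

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $a\cdot b$ for the inner product. A bilinear game consists of $M\times N$ matrices $A,B$ and nonempty compact strategy sets
$$X=\{x\ge0: Ex=e\},\qquad Y=\{y\ge0: Fy=f\}.$$
All data are rational, of total bit length $\mathcal L$, and $E,F$ have full row rank without loss of generality. In a bimatrix game $X$ and $Y$ are probability simplices. We never assume non-degeneracy.

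A *rank-$k$ game* has $\mathrm{rank}(A+B)\le k$. Gaussian elimination then gives $A+B=\alpha\beta^T$, where $\alpha$ and $\beta$ have $k$ columns. Put $a(x)=\alpha^Tx$ and $b(y)=\beta^Ty$. Let $K\ge1$ be an integer of polynomial bit length that bounds $\|a(x)\|$ on $X$ and $\|b(y)\|$ on $Y$. The total payoff and the best response payoffs are
$$w(x,y)=a(x)\cdot b(y),\qquad u(y)=\max_{x'\in X}x'^TAy,\qquad v(x)=\max_{y'\in Y}x^TBy'.$$
The *total regret* $R=u+v-w$ is nonnegative, and it vanishes exactly at the Nash equilibria. Every bilinear game has one [8].

**Definition 1.** A profile $(x,y)\in X\times Y$ is a *relative $\epsilon$-NE* if $R(x,y)\le\epsilon\,|u(y)+v(x)|$.

When $u+v\ge0$ this is the definition of [8, 11]. The absolute value ensures that exact equilibria qualify in every game.

The best response polyhedra are
$$P=\{(y,p):y\in Y,\ E^Tp\ge Ay\},\qquad Q=\{(x,q):x\in X,\ F^Tq\ge B^Tx\}.$$
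By duality, $u(y)=\min\{e^Tp:(y,p)\in P\}$ and $v(x)=\min\{f^Tq:(x,q)\in Q\}$. Hence $u$ and $v$ may be minimized, or bounded from above, inside an LP.

The next lemma is a standard rounding argument (compare [7]). It lets us ignore exponentially small additive errors.

**Lemma 1.** *There is a number $\delta_0=2^{-\mathrm{poly}(\mathcal L)}$ with the following properties.*

1. *From a rational profile with $R\le\delta_0$, an exact NE can be computed in polynomial time.*
2. *Let $0<\epsilon\le1$ and $\eta=\epsilon/4$. A relative $\epsilon$-NE can be computed in polynomial time from any rational profile with*
$$R\le\eta\,(|w|+\delta_0).\tag{1}$$

*Proof.* With optimal dual vectors $p,q$ we have
$$R=\sum_ix_i(E^Tp-Ay)_i+\sum_jy_j(F^Tq-B^Tx)_j,$$
and all factors are nonnegative. Select the smaller factor of each product, and minimize the sum of the selected linear forms over $P\times Q$. If $R\le\delta_0$, the optimal value lies in $[0,(M+N)\sqrt{\delta_0}]$. This value has $\mathrm{poly}(\mathcal L)$ bits whatever the selection, so it is zero for a suitable $\delta_0$. An optimal point makes every product vanish and is an NE.

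Now assume (1). If $|w|\le\delta_0$, the first part applies. Otherwise $R\le\epsilon|w|/2$, so $|u+v|\ge|w|-R\ge|w|/2$ and $R\le\epsilon|u+v|$. ∎

In Sections 3 and 4 we assume that $\epsilon$ is a power of $1/2$, keep $\eta=\epsilon/4$, and look for a profile satisfying (1).

## 3 Rank-3 Games and an FPTAS

Let $k=3$ and $\delta=\eta\delta_0/4$. As in [1, 8], we replace $a(x)$ by a parameter $\lambda\in\mathbb R^3$ to obtain a zero-sum game. Define
$$\varphi(x,\lambda)=\max_{y\in Y}\big(\lambda\cdot b(y)-x^TAy\big),\qquad h(\lambda)=\min_{x\in X}\varphi(x,\lambda)=\max_{y\in Y}\big(\lambda\cdot b(y)-u(y)\big),$$
where the last equality is the minimax theorem. The function $\varphi$ is jointly convex, and $\varphi(x,a(x))=v(x)$. By duality, upper bounds on $\varphi$ can be imposed in an LP. Both $\varphi$ and $h$ are $K$-Lipschitz in $\lambda$.

The slack allowed by relative approximation is described by the $2K$-Lipschitz function
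$$h_\eta(\lambda)=\max_{y\in Y}\big(\lambda\cdot b(y)+\eta|\lambda\cdot b(y)|-u(y)\big)=\max\{h((1+\eta)\lambda),\,h((1-\eta)\lambda)\}.$$
Call $x\in X$ *good* if $v(x)\le h_\eta(a(x))+4\delta$. For a good $x$, two LPs give a $y$ attaining $h_\eta(a(x))$. Then $R(x,y)\le\eta|w(x,y)|+4\delta$, which is (1). So it suffices to find a good $x$.

The function $h$ may have exponentially many linear pieces. We show that on a plane through the origin, a function with polynomially many pieces fits between $h$ and $h_\eta+\delta$. The reason is that a rank-two matrix, after a small perturbation and a scaling of its rows and columns, is the sum of a row term and a column term.

**Lemma 2.** *Let $0<\eta,\delta\le1\le C$. Let $\lambda_1,b_1,\dots,\lambda_n,b_n\in[-C,C]^2$ satisfy*
$$(\lambda_j-\lambda_i)\cdot(b_j-b_i)>\eta\,|\lambda_j\cdot b_i|+\delta\qquad\text{for all }i<j.\tag{2}$$
*Then $n=O(\eta^{-2}\log^3(2C/\delta))$.*

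*Proof.* Write $\lambda_i=(c_i,c_i')$ and $b_i=(d_i,d_i')$, and let $\gamma=\delta/(20C)$. Move each $c_i$ and $d_i'$ by at most $\gamma$ so that its absolute value lies in $[\gamma,C]$. Each product $w_{ji}=\lambda_j\cdot b_i$ changes by at most $2C\gamma$. Inequality (2) involves five such products, so it still holds with $\delta/2$ in place of $\delta$.

Let $\rho=\eta/100$. Partition the indices into $O(\eta^{-2}\log^2(2C/\delta))$ classes so that, within a class, the $c_i$ have one sign and agree up to a factor $1+\rho$, and likewise the $d_i'$. Fix a class, and let $c,d'$ be the values of $c_i,d_i'$ at one of its members. For $i,j$ in the class we have
$$w_{ji}=c_jd_i'\Big(\frac{c_j'}{c_j}+\frac{d_i}{d_i'}\Big),\qquad\text{and we put}\qquad s_{ji}=c\,d'\Big(\frac{c_j'}{c_j}+\frac{d_i}{d_i'}\Big).$$
Then $|w_{ji}-s_{ji}|\le3\rho|s_{ji}|$. Since $s_{ji}$ is a function of $j$ plus a function of $i$, we have $s_{ii}+s_{jj}=s_{ij}+s_{ji}$. The left side of (2) is therefore
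$$w_{ii}+w_{jj}-w_{ij}-w_{ji}\le3\rho\big(|s_{ii}|+|s_{jj}|+|s_{ij}|+|s_{ji}|\big)\le6\rho\big(|s_{ii}|+|s_{jj}|+|s_{ji}|\big).$$
Also $\eta|w_{ji}|\ge97\rho|s_{ji}|$. Thus, for $i<j$ in the class,
$$91\rho\,|s_{ji}|+\delta/2<6\rho\,\big(|s_{ii}|+|s_{jj}|\big).\tag{3}$$

By (3), at most one member has $|s_{ii}|\le\delta$. Suppose that three members $i<j<l$ have $|s_{ii}|,|s_{jj}|,|s_{ll}|\in[T,2T]$ for some $T>0$. Then (3) makes each of $|s_{ji}|,|s_{lj}|,|s_{li}|$ smaller than $4T/15$, and
$$T\le|s_{jj}|=|s_{ji}+s_{lj}-s_{li}|<4T/5,$$
a contradiction. Since $|s_{ii}|\le3C^2$, the class has $O(\log(2C/\delta))$ members. ∎

For $t\in[-1,1]$, let $O_t$ be the rotation about the third axis by the angle $2\arctan t$. It is a rational matrix when $t$ is rational. Define a half-cube and its base square by
$$H_t=O_t\big([-2K,2K]\times[0,2K]\times[-2K,2K]\big),\qquad S_t=O_t\big([-2K,2K]\times\{0\}\times[-2K,2K]\big).$$

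**Lemma 3.** *Given a rational $t$, one can compute a triangulation of $S_t$ and continuous maps $\hat h:S_t\to\mathbb R$ and $\hat x:S_t\to X$, affine on each triangle, such that*
$$h(\lambda)\le\varphi(\hat x(\lambda),\lambda)\le\hat h(\lambda)\le h_\eta(\lambda)+\delta\qquad(\lambda\in S_t).\tag{4}$$
*The running time is polynomial in $\mathcal L$, $1/\eta$ and the bit length of $t$.*

*Proof.* We use a cutting-plane iteration in the style of Kelley [12], starting from $\lambda_1=0$. For each point $\lambda_i$, take a vertex $(y_i,p_i)$ of $P$ that maximizes $\lambda_i\cdot b(y)-e^Tp$. With $b_i=b(y_i)$ we have $h(\lambda_i)=\lambda_i\cdot b_i-u(y_i)$. Given $\lambda_1,\dots,\lambda_n$, let
$$\hat h(\lambda)=\delta+\max_{i\le n}\big(\lambda\cdot b_i+\eta|\lambda\cdot b_i|-u(y_i)\big).$$
Clearly $\hat h\le h_\eta+\delta$. This function is a maximum of $2n$ affine functions, so its regions of linearity subdivide $S_t$ into at most $2n$ convex polygons. Triangulate them by diagonals. If some vertex $\lambda$ has $h(\lambda)>\hat h(\lambda)$, set $\lambda_{n+1}=\lambda$ and repeat.

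For $i<j$, the choice of $\lambda_j$ and the optimality of $y_i$ give
$$\lambda_j\cdot b_j-u(y_j)>\lambda_j\cdot b_i+\eta|\lambda_j\cdot b_i|-u(y_i)+\delta,\qquad \lambda_i\cdot b_i-u(y_i)\ge\lambda_i\cdot b_j-u(y_j).$$
Their sum is (2). Projecting the $b_i$ orthogonally onto the plane of $S_t$ changes none of these inner products, because the plane contains the origin. So Lemma 2, with $C=2K$, bounds the number of iterations by a polynomial. Bit lengths do not grow, since each $(y_i,p_i)$ is a vertex of the fixed polyhedron $P$.

On termination, choose at each vertex $\lambda$ a point $\hat x(\lambda)\in X$ with $\varphi(\hat x(\lambda),\lambda)=h(\lambda)\le\hat h(\lambda)$, and interpolate affinely. Convexity of $\varphi$ extends the middle inequality of (4) to each triangle. The first inequality holds by the definition of $h$. ∎

For each triangle $\Sigma$ of this triangulation, consider the linear feasibility problem
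$$x\in X,\qquad\lambda\in\Sigma,\qquad\varphi(x,\lambda)\le\hat h(\lambda)+2\delta,\qquad\|\lambda-a(x)\|_\infty\le\frac{\delta}{6K}.\tag{5}$$
A solution has $\|\lambda-a(x)\|\le\delta/(3K)$. By (4) and the Lipschitz bounds,
$$v(x)\le\varphi(x,\lambda)+\tfrac{\delta}{3}\le h_\eta(\lambda)+3\delta+\tfrac{\delta}{3}\le h_\eta(a(x))+4\delta,$$
so $x$ is good. Call $t$ *clear* if (5) is infeasible for every triangle.

At a clear $t$ we must decide which way to rotate, and for this we use the Brouwer degree. Bisection guided by a degree is a classical method for fixed points; see [9]. Fix a continuous map $x^*:\mathbb R^3\to X$ with
$$\varphi(x^*(\lambda),\lambda)\le h(\lambda)+\delta\qquad\text{for all }\lambda.$$
Such a map is obtained by interpolating exact minimizers over a triangulation of $\mathbb R^3$ with simplices of diameter at most $\delta/K$. It is used only in the analysis. Let $g(\lambda)=\lambda-a(x^*(\lambda))$, and let $\mathrm{ind}(t)$ be the degree of $g$ on $H_t$ at the value $0$.

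**Lemma 4.**

1. *If $t$ is clear, then $\mathrm{ind}(t)$ is defined and can be computed in polynomial time.*
2. *If $-1$ and $1$ are clear, then $\mathrm{ind}(-1)\ne\mathrm{ind}(1)$.*
3. *If $t,t'$ are clear and $|t-t'|\le\delta/(48K^2)$, then $\mathrm{ind}(t)=\mathrm{ind}(t')$.*

*Proof.* Let $t$ be clear. Call a continuous map $\xi:H_t\to X$ *admissible* if $\varphi(\xi(\lambda),\lambda)\le\hat h(\lambda)+2\delta$ on $S_t$. Every admissible map satisfies
$$\|\lambda-a(\xi(\lambda))\|>\delta/(6K)\qquad\text{on }\partial H_t.\tag{6}$$
On $S_t$ this holds because $t$ is clear. On the rest of the boundary it holds because $\|\lambda\|\ge2K$. The admissible maps form a convex set, so by homotopy invariance all the fields $\lambda-a(\xi(\lambda))$ have the same degree on $H_t$. By (4), $x^*$ is admissible, and this common degree is $\mathrm{ind}(t)$.

(1) Let $\pi$ be the orthogonal projection of $H_t$ onto $S_t$. The map $\hat x\circ\pi$ is admissible, and its field is affine on the prism over each triangle. The images of the prism boundaries, and of those prisms on which the field is singular, lie in polynomially many planes. Choose a rational $z$ outside these planes with $\|z\|\le\delta/(6K)$. Polynomially many trials on the curve $(s,s^2,s^3)$ suffice, as a plane meets it at most three times. By (6), $\mathrm{ind}(t)$ is the sum of the signs of the Jacobian determinants at the preimages of $z$.

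(2) The sets $H_{-1}$ and $H_1$ are the two halves of the cube $[-2K,2K]^3$. On the boundary of the cube $\|g(\lambda)-\lambda\|\le K<\|\lambda\|$, so $g$ has degree $1$ on the cube. By additivity, the integers $\mathrm{ind}(-1)$ and $\mathrm{ind}(1)$ sum to $1$.

(3) The rotation $O=O_{t'}O_t^{-1}$ maps $H_t$ onto $H_{t'}$. Its angle is at most $2|t-t'|$, and $\|\lambda\|\le4K$ on $H_t$. Hence $\|O\lambda-\lambda\|\le\delta/(6K)$ on $H_t$. The map $\xi=x^*\circ O$ is admissible, since
$$\varphi(\xi(\lambda),\lambda)\le h(O\lambda)+\delta+\delta/6\le h(\lambda)+4\delta/3.$$
Its field differs from $g\circ O$ by at most $\delta/(6K)$. By (6), $g\circ O$ has degree $\mathrm{ind}(t)$ on $H_t$. As $O$ preserves orientation, this degree is also $\mathrm{ind}(t')$. ∎

### 3.1 Algorithm

To *examine* $t$ means to apply Lemma 3 and solve (5) for every triangle. If a solution is found, the algorithm stops with a good $x$. Otherwise it computes $\mathrm{ind}(t)$.

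- **$S_1$** Set $t_1=-1$ and $t_2=1$, and examine both.
- **$S_2$** Examine $t=(t_1+t_2)/2$.
- **$S_3$** If $\mathrm{ind}(t)\ne\mathrm{ind}(t_1)$, set $t_2=t$. Otherwise set $t_1=t$. Return to $S_2$.

**Correctness.** As long as the algorithm runs, $t_1$ and $t_2$ are clear and have different indices. This holds initially by Lemma 4(2), and $S_3$ preserves it. When the algorithm stops, its good $x$ yields a profile satisfying (1), and Lemma 1 yields a relative $\epsilon$-NE.

**Time Complexity.** By Lemma 4(3), the invariant forces $t_2-t_1>\delta/(48K^2)$. So there are $O(\log(K/\delta))$ rounds, and every examined $t$ has polynomial bit length. Each round takes polynomial time by Lemmas 3 and 4(1). We have proved the following.

**Theorem 1.** *A relative $\epsilon$-NE of a bilinear game of rank at most three can be computed in time $\mathrm{poly}(\mathcal L,1/\epsilon)$.*

## 4 FPTAS for Rank-$k$ Games with Total Payoff of One Sign

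Both algorithms in this section solve a list of LPs and test each optimal profile against (1). We show that some profile passes the test. For the analysis, fix an NE $(x^*,y^*)$ with total payoff $w^*$.

### 4.1 Nonnegative Total Payoff

Assume that $w\ge0$ on $X\times Y$. Let $u_0=\min_Yu$ and $v_0=\min_Xv$. Since $u+v\ge w$, we have $u_0+v_0\ge0$. For $T>0$ define
$$X_T=\{x\in X:v(x)+u_0\le T\},\qquad Y_T=\{y\in Y:u(y)+v_0\le T\}.$$
If $T\ge w^*$, then $(x^*,y^*)\in X_T\times Y_T$. Moreover,
$$0\le w\le u+v\le2T\qquad\text{on }X_T\times Y_T.\tag{7}$$
So once $w^*$ is guessed within a factor of two, we can discard all much larger total payoffs, and an additive approximation suffices.

As in [2], we use a well-conditioned factorization. Awerbuch and Kleinberg [3] showed that, given a linear optimization oracle for a compact set, one can find in polynomial time a *2-approximate barycentric spanner*. This is a basis of the span of the set, drawn from the set, in which every point of the set has coordinates in $[-2,2]$. Let $a(x^1),\dots,a(x^r)$ be such a basis for $a(X_T)$, where $x^i\in X_T$ and $r\le k$.

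**Algorithm.** Let $\rho=\eta/(16k)$. Try each $T=2^j\delta_0$ with $0\le j\le\lceil\log_2(K^2/\delta_0)\rceil$ and $T\ge u_0+v_0$. For each point $\bar c$ of a grid of spacing $\rho$ in $[-2,2]^r$, solve
$$\min\ u(y)+v(x)-(1+\eta)\sum_i\bar c_i\,w(x^i,y)$$
subject to $x\in X_T$, $y\in Y_T$, $a(x)=\sum_ic_i\,a(x^i)$ and $\|c-\bar c\|_\infty\le\rho$.

**Correctness.** A feasible point has $w(x,y)=\sum_ic_iw(x^i,y)$. By (7), the objective differs from $R-\eta w$ by at most $4k\rho T=\eta T/4$. Take the least tried $T\ge w^*$, so that $T\le2w^*+\delta_0$. Some $\bar c$ makes $(x^*,y^*)$ feasible, and an optimal point of that LP satisfies
$$R-\eta w\le-\eta w^*+\eta T/2\le\eta\delta_0.$$
This is (1).

**Theorem 2.** *If a rank-$k$ bilinear game has $w\ge0$ on $X\times Y$, then a relative $\epsilon$-NE can be computed in time $O(k/\epsilon)^k\,\mathrm{poly}(\mathcal L,\log(1/\epsilon))$.*

### 4.2 Nonpositive Total Payoff in Bimatrix Games

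Let $(A,B)$ be a bimatrix game with $C=A+B\le0$, and let $C_i$ denote the rows of $C$. By Carathéodory's theorem, $x^{*T}C=\sum_{i\in I}c_i^*C_i$ for a set $I$ of at most $k+1$ rows and some $c_i^*\in[0,1]$. We apply the geometric grid of [11] to these coefficients.

**Algorithm.** Let $\gamma=\eta\delta_0/((k+1)K^2)$. For each set $I$ of at most $k+1$ rows, and each choice of numbers $l_i\le2$ of the form $\gamma(1+\eta)^j$ with $j\ge0$, solve
$$\min\ u(y)+v(x)-(1-\eta)\sum_{i\in I}l_iC_iy$$
subject to $x\in X$, $y\in Y$, $x^TC=\sum_{i\in I}c_iC_i$ and $0\le c_i\le l_i$.

**Correctness.** We have $-K^2\le C_iy\le0$. So at every feasible point the objective is at least $u+v-(1-\eta)w=R-\eta|w|$. Some choice has $c_i^*\le l_i\le(1+\eta)c_i^*+\gamma$ for all $i\in I$. For this choice, the objective at the equilibrium is at most
$$-|w^*|+(1-\eta^2)|w^*|+(k+1)\gamma K^2\le\eta\delta_0.$$
Hence an optimal point satisfies (1). For fixed $k$ the number of LPs is polynomial.

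**Theorem 3.** *For fixed $k$, a relative $\epsilon$-NE of a rank-$k$ bimatrix game with $A+B\le0$ can be computed in time $\mathrm{poly}(\mathcal L,1/\epsilon)$.*

## 5 Hardness of Rank-4 Games

Mehta [13, Theorem 14] proved that it is PPAD-hard to find a fixed point of a map $\Psi:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants and gates for $\max$, addition, and multiplication by a rational constant. Let $G(z)=\Psi(z)-z$.

It suffices to find $z$ with $\|G(z)\|\le\gamma$, for a suitable $\gamma\in(0,1]$ of polynomial bit length. Indeed, fix the branch that each max gate takes at $z$. This defines a polygon on which $G$ is affine. The minimum of $\|G\|_\infty$ over it is the value of an LP of polynomial size, so it is zero if it is at most $\gamma$.

Below, strategy sets are described by inequalities, and payoffs are affine in each player's variables. Translations, slack variables and a coordinate fixed to $1$ bring such a game to standard form. If the total payoff is a sum of $k$ products of an affine function of $x$ and an affine function of $y$, the result is a rank-$k$ game.

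### 5.1 Bilinear Games with Negative Total Payoff

We need two gadgets. The first is a quantitative form of Mehta's simulation of a circuit by an LP [13]. Using $\max(L,L')=L+\max(0,L'-L)$, write the circuit as
$$\zeta_i^*=\max\big(0,L_i(z,\zeta_1^*,\dots,\zeta_{i-1}^*)\big)\quad(1\le i\le n),\qquad G(z)=g(z,\zeta^*),$$
where the $L_i$ and $g$ are affine, with coefficients bounded in absolute value by $C\ge1$. Let $U$ bound all gate values $\zeta_i^*(z)$ on $[0,1]^2$. Both $C$ and $U$ have polynomial bit length. Define the polytope
$$Z=\{(z,\zeta):z\in[0,1]^2,\ \max(0,L_i(z,\zeta))\le\zeta_i\le U\text{ for all }i\}.$$

**Lemma 5.** *One can compute in polynomial time a linear function $c$ such that $c(\zeta)-c(\zeta^*(z))\ge\|g(z,\zeta)-G(z)\|$ on $Z$.*

*Proof.* Let $\nu_i=\zeta_i-\zeta_i^*(z)$. The constraints give $\nu_i\ge-C\sum_{j<i}|\nu_j|$, and therefore $\nu_i\ge|\nu_i|-2C\sum_{j<i}|\nu_j|$. Define $c_n,\dots,c_1$ by $c_j=2C(1+\sum_{i>j}c_i)$. Then $\sum_ic_i\nu_i\ge2C\sum_j|\nu_j|\ge\|g(z,\zeta)-G(z)\|$. ∎

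The second gadget approximates a paraboloid by repeated folding, an idea of Ben-Tal and Nemirovski [4].

**Lemma 6.** *For $0<\delta\le1$ there is a polytope of description size $\mathrm{poly}(\log(2/\delta))$, whose variables include $r\in[-1,2]^2$ and $s$, with two properties. All its points have $s\ge\|r\|^2$, and every $r\in[-1,2]^2$ occurs with some $s\le\|r\|^2+\delta$.*

*Proof.* For a coordinate $\xi$ of $r$, introduce $\xi_0,\dots,\xi_J$ with $\xi_0\ge|\xi|$, $\xi_{j+1}\ge|\xi_j-2^{-j}|$ and $\xi_j\le2^{1-j}$. Let
$$\ell=4^{1-J}+\sum_{j<J}\big(2^{1-j}\xi_j-4^{-j}\big).$$
The identity $\xi_j^2=(\xi_j-2^{-j})^2+2^{1-j}\xi_j-4^{-j}$ gives $\ell\ge\xi^2$. Making all lower bounds tight is feasible and gives $\ell\le\xi^2+4^{1-J}$. Choose $J$ with $2\cdot4^{1-J}\le\delta$, and require $s$ to lie between the sum of the two forms $\ell$ and $9$. ∎

We call such a pair $(r,s)$, with its auxiliary variables, a *lifted point*, and we call $s-\|r\|^2$ its *excess*.

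Let $\Lambda\ge1$, of polynomial bit length, bound $\|g\|$ on $Z$ as well as the Lipschitz constants of $G$ and $c(\zeta^*(\cdot))$. Set
$$\theta=\frac{\gamma^2}{400\Lambda^3},\qquad\mu=100\Lambda\theta^2,\qquad\delta=\theta^3.$$
The first player chooses a lifted point $(r,s)$. The second chooses $(z,\zeta)\in Z$ and lifted points $(z,t)$ and $(z',t')$ with $z'=z+\theta g(z,\zeta)$. Put
$$D=s+t-2\,r\cdot z,\qquad D'=s+t'-2\,r\cdot z'.$$
The payoffs are the negatives of the costs
$$\mathrm{cost}_1=3D'-D-\mu c(\zeta)+\delta,\qquad\mathrm{cost}_2=D'+D+\mu c(\zeta).$$
Informally, the second player tries to centre the arrow from $z$ to $z'$ at $r$, while the first tries to stand ahead of it. The total cost is
$$W=4D'+\delta=4s+(4t'+\delta)-8\,r\cdot z'.\tag{8}$$
So the game has rank at most four. Since $D'\ge\|r-z'\|^2$, its total payoff $w=-W$ is negative everywhere.

**Lemma 7.** *Every profile with $\|G(z)\|>\gamma$ has $R>W/4$.*

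*Proof.* Let $\sigma,\tau,\tau'$ be the excesses of $(r,s)$, $(z,t)$ and $(z',t')$. Put $d=r-z'$, $m=z'-z$ and $\Delta=\|g(z,\zeta)-G(z)\|\le2\Lambda$. Then
$$D=\|d+m\|^2+\sigma+\tau,\qquad D'=\|d\|^2+\sigma+\tau'.$$
All points used below lie in $[-1,2]^2$, because $\theta\Lambda\le1/400$.

Up to terms controlled by the opponent, the first player's cost is $2\|d-m/2\|^2+2\sigma$. Moving to $z'+m/2$ with excess at most $\delta$ saves her at least
$$2\|d-m/2\|^2+2\sigma-2\delta.\tag{9}$$

The second player can move to $\hat z=z+\theta G(z)/2$, which lies between $z$ and $\Psi(z)$. He uses the true gate values $\zeta^*(\hat z)$, the point $\hat z'=\hat z+\theta G(\hat z)$, and excesses at most $\delta$. The vectors $r-\hat z$ and $r-\hat z'$ are within $\omega=2\theta\Delta+\theta^2\Lambda^2$ of $d+m/2$ and $d-m/2$ respectively. The inequality $\|p+q\|^2\le\frac32\|p\|^2+3\|q\|^2$ now gives
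$$\|r-\hat z\|^2+\|r-\hat z'\|^2\le3\|d\|^2+\tfrac34\|m\|^2+6\omega^2.$$
By Lemma 5, $c(\zeta)-c(\zeta^*(\hat z))\ge\Delta-\theta\Lambda^2$. So he saves at least
$$\|d+m\|^2-2\|d\|^2-\tfrac34\|m\|^2+\tau+\tau'-6\omega^2+\mu\Delta-\mu\theta\Lambda^2-2\delta.\tag{10}$$

Adding (9) and (10), we obtain
$$R\ge D'+\tfrac34\|m\|^2-6\omega^2+\mu\Delta-\mu\theta\Lambda^2-4\delta.$$
Now $\|m\|^2\ge\theta^2(\frac12\|G(z)\|^2-\Delta^2)$ and $6\omega^2\le48\theta^2\Delta^2+12\theta^3\Lambda^3$. Also $49\theta^2\Delta^2\le\mu\Delta$ and $\mu\theta\Lambda^2=100\theta^3\Lambda^3$. Hence
$$R\ge\tfrac14W+\tfrac38\theta^2\|G(z)\|^2-117\theta^3\Lambda^3=\tfrac14W+\theta^2\big(\tfrac38\|G(z)\|^2-\tfrac{117}{400}\gamma^2\big)>\tfrac14W.\qquad∎$$

**Theorem 4.** *Computing a relative $\frac13$-NE is PPAD-hard for rank-4 bilinear games with $w<0$ on $X\times Y$.*

*Proof.* In the game above $u+v=R-W$. Since $R\ge0$ and $W>0$, the inequality $3R\le|R-W|$ forces $R\le W/4$. Lemma 7 then gives $\|G(z)\|\le\gamma$. ∎

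### 5.2 Bimatrix Games

We show that two additional units of rank turn exact computation into relative approximation. The starting point is the hardness of exact equilibria at rank two. That statement is due to Chen and Paparas, as reported in [1]. To keep the paper self-contained, we derive it from Lemma 7 by a standard Lagrangian penalty.

**Proposition 1.** *Computing an exact NE of a rank-2 bimatrix game is PPAD-hard.*

*Proof.* In the game of Section 5.1, subtract $4t'+\delta$ from the first cost and $4s$ from the second. No regret changes, and by (8) the rank drops to two. By Lemma 7, exact equilibria of rank-2 bilinear games are PPAD-hard. It remains to turn a bilinear game into a bimatrix game without increasing its rank.

Let $S\ge1$ bound the coordinate sums on $X$ and $Y$, and let $\Gamma>0$. The first player chooses $(x,q^+,q^-)\ge0$ with $\sum_ix_i/S+\sum_j(q_j^++q_j^-)/\Gamma\le2$. The second chooses $(y,p^+,p^-)$ in the same way. The payoffs are $x^TAy+\Pi$ and $x^TBy-\Pi$, where
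$$\Pi=(q^+-q^-)^T(Fy-f)-(p^+-p^-)^T(Ex-e).$$
Both strategy sets are simplices, so in barycentric coordinates this is a bimatrix game. Its total payoff is still $x^T(A+B)y$.

Let $\nu=\|Ex-e\|_\infty+\|Fy-f\|_\infty$, and extend the original $u,v,w,R$ to all $(x,y)$ by their defining formulas. Each player can deviate to a best response in the original strategy set while placing weight $\Gamma$, with the favourable sign, on the opponent's most violated equation. So the total regret in the new game is at least $R(x,y)+\Gamma\nu$.

By Hoffman's error bound [10], a nonnegative pair $(x,y)$ is within distance $2^{\mathrm{poly}(\mathcal L)}\nu$ of $X\times Y$. The function $R$ is nonnegative on $X\times Y$, and it is $2^{\mathrm{poly}(\mathcal L)}$-Lipschitz on nonnegative vectors with coordinate sums at most $2S$. Thus $R(x,y)\ge-\Gamma_0\nu$ for some $\Gamma_0=2^{\mathrm{poly}(\mathcal L)}$ independent of $\Gamma$. With $\Gamma=\Gamma_0+1$, every NE of the new game has $\nu=0$, and then $R(x,y)=0$. ∎

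**Lemma 8.** *Fix a rational $\epsilon\in[0,1)$. Computing an exact NE of a rank-$k$ bimatrix game reduces in polynomial time to computing a relative $\epsilon$-NE of a rank-$(k+2)$ bimatrix game in which the sum of the best response payoffs is positive at every profile.*

*Proof.* Let $\theta=(1-\epsilon)/8$. Scale $A$ and $B$ by a common positive factor so that all entries have absolute value at most $\theta/2$. Then subtract $3/2$ from every entry of $A$ and add $3/2$ to every entry of $B$. The equilibria and the rank are unchanged. The entries of $A$, $B$ and $A+B$ now lie in $[-2,-1]$, $[1,2]$ and $[-\theta,\theta]$ respectively.

Give each player an additional action of staying out. Mixed strategies are then vectors $x,y\ge0$ with $\sigma=\sum_ix_i\le1$ and $\tau=\sum_jy_j\le1$. Define the payoffs
$$\pi_1=x^TAy+\theta\sigma,\qquad\pi_2=x^TBy-\theta\tau.$$
In this game
$$u=\max\{0,\ \theta+\max_i(Ay)_i\},\qquad v=\max\{0,\ \max_j(B^Tx)_j-\theta\}.$$
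Moreover $\pi_1\le\sigma u$, $\pi_2\le\tau v$, and $w\le\theta(\sigma\tau+\sigma-\tau)\le\theta(2\sigma-\tau)$. We claim that $w\le4\theta(u+v)$ at every profile.

- If $\sigma\ge2\theta$, then $v\ge\sigma-\theta\ge\sigma/2$, so $w\le2\theta\sigma\le4\theta v$.
- If $\sigma<2\theta$ and $\tau>4\theta$, then $w<0$.
- If $\sigma<2\theta$ and $\tau\le4\theta$, then $w\le\sigma u+\tau v\le4\theta(u+v)$.

Therefore
$$R\ge(1-4\theta)(u+v).\tag{11}$$

Let $\delta_0$ be the number of Lemma 1 for this game, and add the constant $\kappa=\theta\delta_0$ to $\pi_1$. The regret is unchanged, and the best response payoffs now sum to $u+v+\kappa>0$. The total payoff $x^T(A+B)y+(\theta\sigma+\kappa)-\theta\tau$ has rank at most $k+2$.

A relative $\epsilon$-NE of the shifted game has $R\le\epsilon(u+v+\kappa)$. Together with (11) this gives $4\theta(u+v)\le\kappa$, and hence $R\le\kappa/\theta=\delta_0$. Lemma 1 produces an exact NE $(x,y)$ of the unshifted game. At this equilibrium $u=v=0$, by (11).

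From $u=0$ we get $y\ne0$. From $\pi_2=v=0$ we then get $x\ne0$. Every original action used by either player is a best response among the original actions. So $(x/\sigma,y/\tau)$ is an NE of $(A,B)$. ∎

Proposition 1 and Lemma 8 give our last result.

**Theorem 5.** *For every fixed $\epsilon\in[0,1)$, computing a relative $\epsilon$-NE of a rank-4 bimatrix game is PPAD-hard, even if $u+v>0$ at every profile.*

**Remark.** Since $u+v>0$ in these games, Theorem 5 holds for the definition in [8, 11], with no absolute value. For such games the range of $\epsilon$ is optimal. Maximin strategies guarantee the players $\min u$ and $\min v$, so together they have $w\ge0$ and form a relative $1$-NE.

## 6 Conclusion

We have located the boundary of relative approximation in the rank hierarchy. Unless PPAD has polynomial time algorithms, rank-$k$ bimatrix and bilinear games admit an FPTAS exactly when $k\le3$. A nonnegative total payoff makes every fixed rank tractable. A nonpositive total payoff does so for bimatrix games, but under the same assumption not for bilinear games.

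Two questions remain. We have not determined how far the constant $1/3$ in Theorem 4 can be raised. Also, our algorithms bound the total regret, as in [8, 11], and it would be interesting to find the threshold when each player's regret is measured against her own payoff.
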